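# Optimal Rates, up to Logarithms, for Gaussian and Wild Bootstrap Approximations in Marginal Regression with Clustered Multistate Process Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous inference about covariate effects on a transient state occupation probability relies on a Gaussian limit process and on a wild bootstrap estimate of its law. Zhou, Bakoyannis, Zhang and Yiannoutsos (2022) justified both for clustered data when the number of transitions has a finite second moment, but gave no rate. We determine how far their theorem can be strengthened. Under that moment condition, with bounded covariates and coefficients, a nondegenerate design, and smooth link and weight functions, we couple the estimator and its wild bootstrap with the Gaussian limit. With $n$ clusters, the error is of order at most $n^{-1/3}(\log n)^{7/2}$, uniformly in time. Logistic models satisfying all of their conditions show that the exponent $1/3$ cannot be raised. They also show that no method estimates the law of the estimator with a worst-case bounded Lipschitz error of smaller order than $n^{-1/3}$. Under a finite $q$th moment, $q>1$, the optimal exponent is $q/(2q+2)$, and with a bounded number of transitions the error is of order at most $n^{-1/2}(\log n)^{7/2}$. The upper bounds allow non-Markov processes, arbitrary within-cluster dependence, and informative and unbounded cluster sizes.

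## 1 Introduction

Patients with a chronic disease pass through clinical states, such as remission or hospitalization, which they later leave and may enter again. The probability of occupying such a transient state is a non-monotonic function of time, and the effect of a treatment on it is a curve. In multicenter studies, inference about this curve must allow for dependence among the patients of a clinic and for informative cluster size (ICS), that is, an association between the size of a clinic and its outcomes.

For independent observations, Fine, Yan and Kosorok (2004) developed temporal process regression, and Bluhmki et al. (2018) studied wild bootstrap bands for the Aalen–Johansen estimator. For clustered observations, Bakoyannis (2021) treated the problem without covariates. Zhou et al. (2022) introduced covariates through functional estimating equations weighted by the inverse cluster size. Their Theorem 2 states that the estimator and its wild bootstrap converge weakly to the same Gaussian process. It does not say how fast, or whether another resampling method could be more accurate.

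For absorbing states and independent subjects, the accuracy of such approximations is well understood. Komlós, Major and Tusnády (1975) coupled the empirical distribution function with a Brownian bridge at the rate $n^{-1/2}\log n$. Burke, Csörgő and Horváth (1981) carried this approach over to competing risks, and Horváth, Kokoszka and Steinebach (2000) to weighted bootstraps. These results rest on each independent unit having one event time. A cluster of multistate histories has many, with an unspecified joint law. Multivariate versions of the construction (Massart, 1989; Rio, 1994; Cattaneo and Yu, 2025) have exponents that deteriorate with the dimension of an observation.

One can instead discretize time and apply a coupling for random vectors (Berthet and Mason, 2006; see Cattaneo, Masini and Underwood, 2026, for recent couplings of Yurinskii type). For general bounded vectors in dimension $d$, the Euclidean coupling error is of order $(d/n)^{1/2}$ up to logarithms (Zhai, 2018; Eldan, Mikulincer and Zhai, 2020). Adding such a term to a discretization error of order $d^{-1/2}$ never gives less than $n^{-1/4}$. A separate literature approximates suprema and probabilities of rectangles (Chernozhukov, Chetverikov and Kato, 2016; Chernozhukov et al., 2026), rather than the law of the whole curve. We are not aware of an earlier optimal rate for clustered multistate processes.

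The goal of this work is to find that rate. Let $\nu_n$ be the smallest positive integer $k$ such that at most $k$ of the $n$ clusters are expected to average more than $k$ transitions per member. Under the regularity conditions of Section 2.3, the Gaussian and wild bootstrap approximations have error at most $(\nu_n/n)^{1/2}$, up to a power of $\log n$. For the logit link and $\nu_n\ge4$, we prove matching worst-case lower bounds, both for the Gaussian approximation and for every estimator of the sampling law. The second moment condition of Zhou et al. corresponds to $\nu_n\asymp n^{1/3}$, and hence to the rate $n^{-1/3}$.

The upper bound uses the martingale embedding method of Eldan, Mikulincer and Zhai (2020). They compare square roots of covariance matrices in the Hilbert–Schmidt norm. We compare them in the operator norm, which removes the polynomial dependence on the dimension in each fixed direction. We then pass to Haar coefficients, a device familiar from Rio (1994) and from discrepancy theory. The lower bounds combine a lattice obstruction, in the spirit of Beck (1985) and Zhai (2018), with the method of Assouad (1983).

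Section 2 gives the setting and the upper bounds, and Section 3 the lower bounds. Section 4 specializes the results to common types of study. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and Assumptions

We observe $n\ge3$ independent and identically distributed clusters over $[0,\tau]$. Cluster $i$ has a random number $M_i\ge1$ of members. For member $j$, let $Y_{ij}(t)$ indicate occupation of the transient state of interest, and let $X_{ij}(t)\in\mathbb R^{p+1}$ be the covariate vector, whose component $0$ is the intercept. Let $\delta_{ij}(t)$ indicate that the member is at risk and fully observed. This is the product $S_{ij}(t)R_{ij}(t)$ in Zhou et al. (2022). All paths are cadlag, and we drop the index $i$ for a generic cluster.

Let $J$ be uniform on $\{1,\ldots,M\}$ given the cluster. The marginal model for the typical cluster member, combined with missingness at random, gives
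$$
E\{Y_J(t)\mid X_J(t),\delta_J(t)=1\}=f\{\beta_0(t)^TX_J(t)\},\qquad t\in[0,\tau],\tag{1}
$$
where $f$ is the inverse link function.

Let $\Lambda(t)$ be the sum of the total variations of $Y_j$, $X_j$ and $\delta_j$ on $[0,t]$, averaged over the members of the cluster, and put $N=\Lambda(\tau)$. With baseline covariates and a monotone $\delta_j$, the variable $N$ differs by at most one from the average number of entries into and exits from the state.

### 2.2 Estimation

For a weight function $v$, define
$$
A_i(b,t)=\frac1{M_i}\sum_{j=1}^{M_i}\delta_{ij}(t)X_{ij}(t)\,v\{b^TX_{ij}(t)\}\left[Y_{ij}(t)-f\{b^TX_{ij}(t)\}\right],
$$
$$
H_i(b,t)=\frac1{M_i}\sum_{j=1}^{M_i}\delta_{ij}(t)X_{ij}(t)X_{ij}(t)^T\,(vf')\{b^TX_{ij}(t)\}.
$$
The inverse variance weighting recommended by Zhou et al. corresponds to $v=f'/\{f(1-f)\}$, which equals $1$ for the logit link.

Their estimator $\hat\beta_n(t)$ solves $\sum_iA_i(b,t)=0$. We take the root in $\mathcal B=\{b:|b|\le K+1\}$, with $K$ as in condition A2 below. The wild bootstrap process is
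$$
\hat W_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\hat\psi_i(t),\qquad \hat\psi_i(t)=\hat H(t)^{-1}A_i\{\hat\beta_n(t),t\},
$$
where $\hat H(t)=n^{-1}\sum_iH_i\{\hat\beta_n(t),t\}$ and the $\xi_i$ are independent standard normal variables, independent of the data. Outside an event of probability $O(1/n)$, the root is unique and cadlag and $\hat H$ is invertible (Lemma 2). On that event any cadlag convention may be used.

### 2.3 Asymptotic Properties

Fix a constant $K\ge1$ and a nonincreasing function $T:[0,\infty)\to[0,1]$ with $\int_0^\infty T\le K$. We use the following regularity conditions.

**A1.** The functions $f$ and $v$ are twice continuously differentiable on $\mathbb R$, with $f'>0$ and $v>0$.

**A2.** Model (1) holds, $|\beta_0(t)|\le K$, and $|X_j(t)|\le K$ for all $j$ and $t$.

**A3.** For every $t$, the smallest eigenvalue of $E\{\delta_J(t)X_J(t)X_J(t)^T\}$ is at least $1/K$.

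**A4.** $P(N>x)\le T(x)$ for all $x\ge0$.

Condition A1 covers the logit and complementary log-log links with inverse variance weights, although it is narrower than conditions C2 and C6 of Zhou et al. Their conditions C3 and C4 imply $EN^2<\infty$. We need no bound on the cluster size.

Let $\mathcal P(T)$ be the set of cluster laws satisfying A2–A4, and define
$$
\nu_n=\min\{k\in\mathbb N_+:nT(k)\le k\},\qquad L=\log n,\qquad \varepsilon_n=\Big(\frac{\nu_n}{n}\Big)^{1/2}L^{7/2}.
$$
Since $xT(x)\le K$, we have $\nu_n\le (Kn)^{1/2}+1$.

The influence function of a cluster is $\psi(t)=H(t)^{-1}A\{\beta_0(t),t\}$, where $H(t)=EH_i\{\beta_0(t),t\}$. Let $\mathbb G$ be a centered cadlag Gaussian process with the covariance of $\psi$. Write $Q$ for its law, $Q_n$ for the law of $\sqrt n(\hat\beta_n-\beta_0)$, and $\hat Q_n$ for the conditional law of $\hat W_n$ given the data. A subscript $l$ selects the $l$th coefficient.

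The space of cadlag paths carries the coordinate $\sigma$-field and the supremum norm $\|\cdot\|$. The bounded Lipschitz distance between two laws is
$$
d_{BL}(Q',Q'')=\sup_F\Big|\int F\,dQ'-\int F\,dQ''\Big|,
$$
where $F$ ranges over measurable functions with $|F|\le1$ and $|F(x)-F(y)|\le\|x-y\|$. This is the distance in which conditional weak convergence of a bootstrap is usually defined. Its expectations are outer expectations. Unless stated otherwise, the positive constants $c$, $C$ and $n_0$ depend only on $p$, $K$, $f$ and $v$.

**Theorem 1.** *Suppose that A1–A4 hold.*

*(a) The sample and $\mathbb G$ can be constructed on one probability space so that*
$$
P\{\|\sqrt n(\hat\beta_n-\beta_0)-\mathbb G\|>C\varepsilon_n\}\le C/n.
$$

*(b) The sample, the multipliers, and a copy $\mathbb G^*$ of $\mathbb G$ that is independent of the sample can be constructed so that*
$$
P(\|\hat W_n-\mathbb G^*\|>C\varepsilon_n)\le C/n.
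$$

*Consequently, $d_{BL}(Q_n,Q)$, $Ed_{BL}(\hat Q_n,Q)$ and $Ed_{BL}(\hat Q_n,Q_n)$ are all at most $C\varepsilon_n$.*

The theorem also bounds the coverage error of the confidence band of Zhou et al. Fix a nonrandom interval $[t_1,t_2]\subset[0,\tau]$ and put $\hat\sigma_l(t)^2=n^{-1}\sum_i\hat\psi_{il}(t)^2$. Let $\hat c_\alpha$ be the conditional $1-\alpha$ quantile of $\sup_{[t_1,t_2]}|\hat W_{n,l}|/\hat\sigma_l$.

**Corollary 1.** *Suppose that A1–A4 hold and that $\operatorname{Var}\mathbb G_l(t)\ge1/K$ on $[t_1,t_2]$. Then the probability that the band $\hat\beta_{n,l}\pm\hat c_\alpha\hat\sigma_l/\sqrt n$ covers $\beta_{0,l}$ on $[t_1,t_2]$ differs from $1-\alpha$ by at most $C\varepsilon_n$.*

## 3 Least Favorable Multistate Processes

In this section the link is the logit, $v=1$ and $K\ge(p+1)^{1/2}$. We rescale time so that $\tau=1$ and fix any coefficient $l\in\{0,\ldots,p\}$.

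Let $w_0=1,w_1,w_2,\ldots$ be the Walsh–Paley functions, taken right-continuous and with no jump at $1$. They take the values $\pm1$ and are orthonormal in $L^2[0,1]$. If $r<2^k$, then $w_r$ has fewer than $2^k$ jumps.

Given probabilities $(\rho_r)_{r\ge0}$, generate a cluster as follows. It has $2^p$ members, whose baseline covariates are the elements of $\{1\}\times\{-1,1\}^p$ in random order. Nobody is absorbed or censored by time $1$. Independently draw an index $I$ with $P(I=r)=\rho_r$ and a uniform sign $\eta$. The members then alternate between two transient states according to
$$
Y_j(t)=\tfrac12\{1+\eta X_{jl}\,w_I(t)\}.\tag{2}
$$
Model (1) holds with $\beta_0=0$, the matrix in A3 is the identity, and $N$ is the number of jumps of $w_I$. Whenever $EN^2<\infty$, conditions C1–C7 of Zhou et al. all hold.

We will choose $\rho$ so that there are of order $\nu_n$ rare patterns, each expected at most once in the sample. Their counts are then too small to be Gaussian, and many possible patterns are not seen at all.

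**Theorem 2.** *Let $n\ge n_0$ and $\nu_n\ge4$. In both statements, the supremum may be restricted to laws of the form (2).*

*(a) The Gaussian approximation satisfies*
$$
\sup_{\mathcal P(T)}d_{BL}(Q_{n,l},Q_l)\ge c(\nu_n/n)^{1/2}.
$$

*(b) Every estimator $\tilde Q_n$ of a law on the path space satisfies*
$$
\sup_{\mathcal P(T)}Ed_{BL}(\tilde Q_n,Q_{n,l})\ge c(\nu_n/n)^{1/2},
$$
*and the same bound holds with $Q_l$ in place of $Q_{n,l}$.*

Part (b) covers other multiplier distributions, the cluster bootstrap, subsampling and analytic corrections. In this setting none of them improves the worst-case error of the wild bootstrap by more than a logarithmic factor. The next result specializes to moment conditions and shows that the slow rate does not require the law to change with $n$.

**Corollary 2.** *Fix $q>1$ and $D\ge1$, let the constants also depend on them, and put $a=q/(2q+2)$. Consider the laws satisfying A2, A3 and $EN^q\le D$, and let $n\ge n_0$.*

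*(a) The worst-case value of $d_{BL}(Q_{n,l},Q_l)$, the worst-case value of $Ed_{BL}(\hat Q_{n,l},Q_{n,l})$, and the minimax $d_{BL}$ risk for estimating $Q_{n,l}$ all lie between $cn^{-a}$ and $Cn^{-a}L^{7/2}$.*

*(b) One fixed law of the form (2) in this class satisfies $d_{BL}(Q_{n,l},Q_l)\ge cn^{-a}L^{-1/(q+1)}$ for all $n\ge n_0$. For every sequence of estimators $\tilde Q_n$, some fixed law of this kind satisfies $Ed_{BL}(\tilde Q_n,Q_{n,l})\ge cn^{-a}L^{-1/(q+1)}$ for infinitely many $n$.*

Taking $q=2$ shows that no exponent larger than $1/3$ is valid under the assumptions of Theorem 2 of Zhou et al. An error of this order can also appear as excess type I error.

**Theorem 3.** *Fix $\alpha\in(0,1)$, let the constants also depend on $\alpha$, and suppose that $n\ge n_0$ and $\nu_n\ge CL^2$. There are a law in $\mathcal P(T)$ with $\beta_0=0$ and a seminorm $\mathcal S\le2\|\cdot\|$, both depending on $n$, with the following property. The test that rejects when $\mathcal S(\sqrt n\hat\beta_{n,l})$ exceeds the conditional $1-\alpha$ quantile of $\mathcal S(\hat W_{n,l})$ has rejection probability at least $\alpha+c(\nu_n/n)^{1/2}$.*

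## 4 Implications for Multicenter Studies

Zhou et al. analyzed tumor response in the SPECTRUM trial. In their model the response state is entered at most once, the covariates are measured at baseline, and $\delta_j$ changes at most once. Hence $N\le3$, and we may take $\nu_n\le3$.

For such a study, Theorem 1 gives the rate $n^{-1/2}L^{7/2}$ on any fixed time window where A1–A3 hold. The window must exclude the start of follow-up, when nobody is in response. This is the rate of Komlós, Major and Tusnády up to logarithms, whatever the joint law of the event times within a clinic. Our constants are not explicit, so this is not a numerical guarantee for that trial.

Table 1 shows what changes when the state can be revisited.

**Table 1.** Orders of the worst-case bounded Lipschitz error of the Gaussian and wild bootstrap approximations, for the logit link under A2 and A3.

| Assumption | $\nu_n$ | Lower bound | Upper bound |
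|---|---|---|---|
| $N\le k$, for a fixed integer $k\ge4$ | $1$ | $n^{-1/2}$ | $n^{-1/2}L^{7/2}$ |
| $P(N>x)\le e^{-x}$ | $L$ | $n^{-1/2}L^{1/2}$ | $n^{-1/2}L^{4}$ |
| $EN^q\le D$, $q>1$ | $n^{1/(q+1)}$ | $n^{-q/(2q+2)}$ | $n^{-q/(2q+2)}L^{7/2}$ |
| $EN^2\le D$ | $n^{1/3}$ | $n^{-1/3}$ | $n^{-1/3}L^{7/2}$ |

## 5 Discussion

Under A1–A4, the accuracy of functional inference in the framework of Zhou et al. is controlled by the tail of the number of transitions. Within-cluster dependence and ICS have no effect on the exponent. For the logit link, their wild bootstrap is minimax optimal, up to logarithms, as an estimator of the law of the whole coefficient process.

Three questions remain open. First, we have not determined the power of the logarithm, and we do not expect $7/2$ to be optimal. Second, our lower bounds concern the law of the process and the test in Theorem 3. For the particular supremum statistic of Corollary 1 we prove only an upper bound, and methods designed for maxima may give a smaller one. Third, we have not treated the general random weight functions allowed by condition C6 of Zhou et al.

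## Appendix A: Asymptotic Theory Proofs

We say that an event holds *with high probability* if its probability is at least $1-C/n$. For the upper bounds we may assume that $n$ is large, since small $n$ is covered by increasing $C$. Matrix norms are operator norms.

### A.1 Discretization and Linearization

Put $\mu=E\Lambda$ and $\tilde\Lambda=\Lambda+\mu$. The function $\mu$ is nondecreasing and right-continuous, with $\mu(\tau)\le K$. We can therefore choose a grid $0=s_1<s_2<\cdots$, ending at $\tau$, with at most $Kn+2$ points and with $\mu(s_{k+1}-)-\mu(s_k)\le1/n$. Let $\lfloor t\rfloor$ be the last grid point not exceeding $t$.

Call a function $F(b,t)$ of a cluster *regular* if, on $\mathcal B\times[0,\tau]$,
$$
|F|\le C,\qquad |F(b,t)-F(b',s)|\le C\{|b-b'|+|\tilde\Lambda(t)-\tilde\Lambda(s)|\}.
$$
By A1 and A2, the functions $A_i$, $\partial_bA_i$ and $H_i$ are regular. Write
$$
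\mathbb G_nF=n^{-1/2}\sum_i(F_i-EF),\qquad \mathbb G_n^*F=n^{-1/2}\sum_i\xi_iF_i.
$$

**Lemma 1.** *Let $F$ be regular. With high probability, uniformly in $(b,t)$, both $\mathbb G_nF$ and $\mathbb G_n^*F$ are bounded by $C\sqrt L$ and change by at most $CL/\sqrt n$ when $t$ is replaced by $\lfloor t\rfloor$.*

*Proof.* On $[s_k,s_{k+1})$ the oscillation of $F_i(b,\cdot)$ is at most $CO_{ik}$, where
$$
O_{ik}=\min\{1,\tilde\Lambda_i(s_{k+1}-)-\tilde\Lambda_i(s_k)\},\qquad EO_{ik}\le2/n.
$$
Convexity gives $E\exp\{(1+|\xi_i|)O_{ik}\}\le1+C/n$. By Markov's inequality and a union bound, $\max_k\sum_i(1+|\xi_i|)O_{ik}\le CL$ with high probability. This proves the second assertion.

Replacing $b$ by the nearest point of a $1/n$-net changes both processes by at most $Cn^{-3/2}\sum_i(1+|\xi_i|)$, which is at most $C/\sqrt n$ with high probability. Bernstein's inequality at the remaining $O(n^{p+2})$ points proves the first assertion. ∎

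**Lemma 2.** *The process $\psi$ is regular. With high probability, $\hat\beta_n$ is uniquely defined and cadlag, $\max_i\|\hat\psi_i-\psi_i\|\le C(L/n)^{1/2}$, and*
$$
\|\sqrt n(\hat\beta_n-\beta_0)-\mathbb G_n\psi\|+\|\hat W_n-\mathbb G_n^*\psi\|\le CL/\sqrt n.
$$

*Proof.* Let $U=EA$ and $U_n=n^{-1}\sum_iA_i$. By (1), $U\{\beta_0(t),t\}=0$ and $\partial_bU\{\beta_0(t),t\}=-H(t)$. By A1–A3, $H(t)\succeq cI$. Suppressing $t$, we also have, for $b\in\mathcal B$,
$$
(\beta_0-b)^TU(b)=E\big[\delta_Jv(b^TX_J)\,(\beta_0-b)^TX_J\{f(\beta_0^TX_J)-f(b^TX_J)\}\big]\ge c|b-\beta_0|^2.
$$
Hence
$$
|b-\beta_0(t)|\le C|U(b,t)|.\tag{3}
$$
Taking $b=\beta_0(s)$ and using $U\{\beta_0(s),s\}=0$ gives $|\beta_0(t)-\beta_0(s)|\le C|\mu(t)-\mu(s)|$. The same bound follows for $H$ and $H^{-1}$, so $\psi$ is regular.

Now work on the event of Lemma 1 for $A_i$, $\partial_bA_i$ and $H_i$. By (3), every root of $U_n(\cdot,t)$ in $\mathcal B$ lies within $C(L/n)^{1/2}$ of $\beta_0(t)$. On a ball of small fixed radius about $\beta_0(t)$, the map $b\mapsto b+H(t)^{-1}U_n(b,t)$ has derivative of norm at most $1/2$, and it moves the center by at most $C(L/n)^{1/2}$. It is thus a contraction of that ball, and there is exactly one root. These bounds pass to $U_n(\cdot,t-)$. Every one-sided limit point of $\hat\beta_n$ at $t$ is a root of $U_n(\cdot,t)$ or $U_n(\cdot,t-)$, respectively, so $\hat\beta_n$ is cadlag.

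Taylor expansion gives, uniformly in $t$,
$$
0=U_n(\beta_0)-H(\hat\beta_n-\beta_0)+O(L/n),
$$
which is the expansion of the estimator. Also $\hat H-H=O\{(L/n)^{1/2}\}$. Thus $\hat H$ is invertible, and $\hat H^{-1}-H^{-1}$ and $\hat\psi_i-\psi_i$ are of the same order. Finally,
$$
|\mathbb G_n^*A(\hat\beta_n)-\mathbb G_n^*A(\beta_0)|\le|\hat\beta_n-\beta_0|\sup_{b,t}\|\mathbb G_n^*\partial_bA\|\le CL/\sqrt n.
$$
Together with $\sup|\mathbb G_n^*A|\le C\sqrt L$, this gives the expansion of $\hat W_n$. ∎

### A.2 A Coupling in Prescribed Directions

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $Z_i$ are independent centered symmetric $d\times d$ matrices with $\|Z_i\|\le R$ and $\|\sum_iEZ_i^2\|\le\sigma^2$, then
$$
P\Big(\Big\|\sum_iZ_i\Big\|\ge y\Big)\le2d\exp\Big\{-\frac{y^2}{2\sigma^2+2Ry/3}\Big\}.
$$

**Lemma 3.** *Let $x_1,\ldots,x_n$ be independent random vectors in the unit ball of $\mathbb R^d$, with $d\le Cn$. Put $\hat\Gamma=\sum_ix_ix_i^T$ and $\Gamma=E\hat\Gamma$. Then $\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|\le CL^{3/2}$ with probability at least $1-n^{-3}$.*

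*Proof.* For $s>0$ let
$$
\Delta_s=(\Gamma+s)^{-1/2}(\hat\Gamma-\Gamma)(\Gamma+s)^{-1/2}.
$$
The vectors $y_i=(\Gamma+s)^{-1/2}x_i$ satisfy $|y_i|^2\le1/s$ and $\sum_iEy_iy_i^T\preceq I$. The inequality above therefore applies to $\Delta_s$ with $R=\sigma^2=1/s$. For $s\ge4r$ it gives
$$
P\{\|\Delta_s\|>(r/s)^{1/2}\}\le2de^{-r/3}.
$$
Choose $r=CL$ with $C$ large, and take a union bound over the values $s=4r2^j\le n^2$, $j\ge0$. The norm $\|\Delta_s\|$ is nonincreasing in $s$, because $(\Gamma+s)^{-1/2}(\Gamma+s')^{1/2}$ is a contraction for $s'\le s$. Thus, with probability at least $1-n^{-3}$,
$$
\|\Delta_s\|\le\min\{1/2,(2r/s)^{1/2}\}\qquad\text{for all }s\in[4r,n^2].\tag{4}
$$

The integral representation of the square root gives
$$
\hat\Gamma^{1/2}-\Gamma^{1/2}=\frac1\pi\int_0^\infty\sqrt s\,\{(\Gamma+s)^{-1}-(\hat\Gamma+s)^{-1}\}\,ds.
$$
The matrix in braces always has norm at most $\min(1/s,n/s^2)$. It also equals
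$$
(\Gamma+s)^{-1/2}\{I-(I+\Delta_s)^{-1}\}(\Gamma+s)^{-1/2},
$$
so under (4) its norm is at most $2(2r)^{1/2}s^{-3/2}$ on $[4r,n^2]$. The ranges $s<4r$, $4r\le s\le n^2$ and $s>n^2$ therefore contribute at most $4\sqrt r$, $4(2r)^{1/2}L$ and $2$ to the integral. ∎

**Lemma 4.** *In Lemma 3, suppose also that the $x_i$ are centered and identically distributed. Let $\mathcal U$ be a set of at most $Cn$ unit vectors.*

*(a) There is a coupling of $S=\sum_ix_i$ with a centered Gaussian vector $G$ of covariance $\Gamma$ such that $\max_{u\in\mathcal U}|u^T(S-G)|\le CL^{5/2}$ with high probability.*

*(b) If $x_i$ is a function of cluster $i$, there is a copy $G^*$ of $G$, independent of the sample, such that $\max_{u\in\mathcal U}|u^T(\sum_i\xi_ix_i-G^*)|\le CL^2$ with high probability.*

*Proof.* For (b), the conditional law of $\sum_i\xi_ix_i$ is centered Gaussian with covariance $\hat\Gamma$. On an extension of the space, this sum equals $\hat\Gamma^{1/2}\gamma$, with $\gamma$ standard normal and independent of the sample. Take $G^*=\Gamma^{1/2}\gamma$, and apply Lemma 3 and the Gaussian tail bound. We prove (a) in three steps.

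*Step 1: reduction to finite support.* Partition the unit ball into finitely many Borel sets of diameter at most $1/n$. Replace $x_i$ by its conditional mean given the set that contains it. This changes $S$ by at most $1$. It lowers $\Gamma$ by a positive semidefinite matrix of norm at most $1/n$, which can be restored by adding an independent Gaussian vector to $G$. With high probability, that vector is at most $1$ in absolute value in every direction of $\mathcal U$.

We may thus assume that $x_i$ has finite support $\{a_1,\ldots,a_k\}$. Order the support so that each $a_j$ is an extreme point of the convex hull of $a_j,\ldots,a_k$.

*Step 2: embedding one vector.* Let $z_j=E(x_i\mid x_i\in\{a_j,\ldots,a_k\})$. Then $z_1=0$ and $z_k=a_k$. For $j<k$, the point $z_j$ lies inside the nondegenerate segment from $a_j$ to $z_{j+1}$.

Starting from $z_j$, run a standard one-dimensional Brownian motion along this segment. Stop if it reaches $a_j$, and move to the next segment if it reaches $z_{j+1}$. By optional stopping, the process started at $z_1$ ends at a point with the law of $x_i$. Using independent Brownian motions $B_i$, we may therefore write
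$$
x_i=\int_0^\infty e_i(s)\,dB_i(s),
$$
where $e_i$ is predictable, is a unit vector up to a stopping time $\theta_i$, and vanishes afterwards.

This martingale stays in the unit ball, and its squared norm minus $s\wedge\theta_i$ is a martingale. Hence the conditional expected remaining duration is at most $1$ at every time. Markov's inequality, applied repeatedly, gives $P(\theta_i>2j)\le2^{-j}$.

*Step 3: coupling the sum.* The martingale $S(s)=\sum_i\int_0^se_i\,dB_i$ has covariation density $\hat\Gamma(s)=\sum_ie_i(s)e_i(s)^T$. Let $\Pi(s)$ be the projection on the kernel of this matrix, and let $B'$ be an independent $d$-dimensional Brownian motion. With $+$ denoting the pseudoinverse, set
$$
d\tilde B=(\hat\Gamma^{1/2})^+\,dS+\Pi\,dB'.
$$
By Lévy's characterization, $\tilde B$ is a Brownian motion, and $S=\int_0^\infty\hat\Gamma(s)^{1/2}d\tilde B(s)$. Put $\Gamma(s)=E\hat\Gamma(s)$ and
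$$
G=\int_0^\infty\Gamma(s)^{1/2}\,d\tilde B(s).
$$
The integrand is deterministic, so $G$ is Gaussian. By the Itô isometry it has the covariance of $S$.

For a unit vector $u$, the variable $u^T(S-G)$ is the terminal value of a continuous martingale whose quadratic variation is at most
$$
\Omega=\int_0^\infty\|\hat\Gamma(s)^{1/2}-\Gamma(s)^{1/2}\|^2\,ds.
$$
The integrand is at most $\max\{\|\hat\Gamma(s)\|,\|\Gamma(s)\|\}$. It is therefore bounded by $n$ and has expectation at most $2nP(\theta_1\ge s)$. For a large enough $C_1$, the integral over $s>C_1L$ has expectation at most $1/n$.

For each fixed $s\le C_1L$, Lemma 3 applies to the independent vectors $e_i(s)$. The times at which its conclusion fails contribute at most $C_1Ln^{-2}$ to $E\Omega$. All other times in this range contribute at most $CL^4$ to $\Omega$. By Markov's inequality, $\Omega\le CL^4$ with high probability.

The exponential inequality for continuous martingales now gives
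$$
P\{|u^T(S-G)|>y,\ \Omega\le CL^4\}\le2\exp\{-y^2/(2CL^4)\}.
$$
Take $y$ to be a large multiple of $L^{5/2}$ and sum over $\mathcal U$. ∎

### A.3 Proof of Theorem 1

By Lemma 2 it suffices to couple $\mathbb G_n\psi$ and $\mathbb G_n^*\psi$ with the Gaussian process.

*Discretization.* Since $\psi$ is bounded and regular,
$$
E|\mathbb G(t)-\mathbb G(s)|^2\le C|\mu(t)-\mu(s)|.
$$
By Dudley's entropy bound, $\mathbb G$ has a version that is a uniformly continuous function of $\mu(t)$, and hence cadlag. The same bound and Gaussian concentration give $E\|\mathbb G\|\le C$ and, with high probability,
$$
\|\mathbb G\|\le C\sqrt L,\qquad \sup_t|\mathbb G(t)-\mathbb G(\lfloor t\rfloor)|\le C(L/n)^{1/2}.
$$
In view of Lemma 1, we need only couple the values on the grid.

*Truncation.* Write $\psi=\psi'+\psi''$, where
$$
\psi'=\psi\,1(N\le\nu_n)-E\{\psi\,1(N\le\nu_n)\}.
$$
On the grid write $\mathbb G=\mathbb G'+\mathbb G''$, where the pair is jointly Gaussian with the covariance of $(\psi',\psi'')$. The process $\psi''$ is bounded and centered, and $E|\psi''(t)|^2\le CT(\nu_n)\le C\nu_n/n$. By Bernstein's inequality, with high probability the grid maxima of $|\mathbb G_n\psi''|$, $|\mathbb G_n^*\psi''|$ and $|\mathbb G''|$ are at most
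$$
C\{(\nu_nL/n)^{1/2}+L/\sqrt n\}\le C\varepsilon_n.
$$

*Haar coefficients.* Each component of $\psi'$ is bounded by $C$ and has total variation at most $C\nu_n$. Repeat its last grid value to obtain a sequence $(y_k)$ of length $2^h\le Cn$. For each dyadic block $\mathcal I$ of at least two indices, let $\chi_{\mathcal I}$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Then
$$
y_k=\bar y+\sum_{\mathcal I}c_{\mathcal I}\chi_{\mathcal I}(k),\tag{5}
$$
where $\bar y$ is the overall mean and $c_{\mathcal I}$ is half the difference between the means of the two halves.

We have $|c_{\mathcal I}|\le C$, and $|c_{\mathcal I}|$ is also at most the variation of the sequence within $\mathcal I$. The blocks of a given length are disjoint, so they contribute at most $C\nu_n$ to $\sum c_{\mathcal I}^2$. Stack $\bar y$ and the $c_{\mathcal I}$ of all $p+1$ components of $\psi_i'$ into a vector $x_i$. These vectors are independent, identically distributed and centered. Their dimension is at most $Cn$, and
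$$
|x_i|\le C(\nu_nL)^{1/2}.
$$
By (5), each grid value of each component of $\psi_i'$ equals $u^Tx_i$ for a nonrandom $u$ with $|u|^2=h+1\le CL$.

*Conclusion.* After rescaling, Lemma 4(a) couples $\mathbb G_n\psi'$ with $\mathbb G'$ on the grid. With high probability the error is at most
$$
Cn^{-1/2}(\nu_nL)^{1/2}L^{1/2}L^{5/2}=C\varepsilon_n.
$$
All spaces involved are standard Borel. We may therefore draw the full sample from its conditional law given $\sum_ix_i$, and $(\mathbb G,\mathbb G'')$ from its conditional law given $\mathbb G'$. This proves (a).

For (b), use Lemma 4(b) and complete the Gaussian process with independent randomness, which preserves its independence from the sample. The bounds on $d_{BL}$ follow by taking expectations, conditionally on the sample in (b), and from the triangle inequality. ∎

### A.4 Proof of Corollary 1

Let $\sigma_l(t)^2=E\psi_l(t)^2$. Lemma 2, and Lemma 1 applied to $\psi_l^2$, give $\sup_{[t_1,t_2]}|\hat\sigma_l-\sigma_l|\le C(L/n)^{1/2}$ with high probability. Define
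$$
\zeta=\sup_{[t_1,t_2]}|\mathbb G_l|/\sigma_l,\qquad \zeta_n=\sup_{[t_1,t_2]}\sqrt n|\hat\beta_{n,l}-\beta_{0,l}|/\hat\sigma_l.
$$
By Theorem 1, $|\zeta_n-\zeta|\le C\varepsilon_n$ with high probability. The bootstrap supremum is equally close to a copy of $\zeta$ that is independent of the sample.

For the supremum $\zeta$ of the absolute value of a bounded, separable, centered Gaussian process with unit variances,
$$
\sup_xP(|\zeta-x|\le y)\le4y(E\zeta+1)
$$
(Chernozhukov, Chetverikov and Kato, 2014, Corollary 2.1). Hence the distribution function $F_\zeta$ is Lipschitz with constant $C$.

By Markov's inequality, outside a set of samples of probability $Cn^{-1/2}$, the bootstrap coupling fails with conditional probability at most $n^{-1/2}$. For such samples the bootstrap distribution function is uniformly within $C\varepsilon_n$ of $F_\zeta$, so $|F_\zeta(\hat c_\alpha)-(1-\alpha)|\le C\varepsilon_n$. The variable $F_\zeta(\zeta)$ is uniform, and $|F_\zeta(\zeta_n)-F_\zeta(\zeta)|\le C\varepsilon_n$ with high probability. It follows that $|P(\zeta_n\le\hat c_\alpha)-(1-\alpha)|\le C\varepsilon_n$. ∎

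### A.5 Proof of Theorem 2

*The estimator.* Under (2), put $\bar w_n=n^{-1}\sum_i\eta_iw_{I_i}$. Since $f(x)-1/2=\tanh(x/2)/2$, substitution shows that the estimating equation is solved by the vector with $l$th component $2\operatorname{artanh}\bar w_n(t)$ and all other components zero. Moreover,
$$
Z_n:=\mathbb G_n\psi_l=2\sqrt n\,\bar w_n=\frac2{\sqrt n}\sum_rD_rw_r,\qquad D_r=\sum_i\eta_i1(I_i=r).
$$
By Lemmas 1 and 2, with high probability
$$
\|\sqrt n\hat\beta_{n,l}-Z_n\|\le C\|Z_n\|^3/n\le CL^{3/2}/n.
$$
We may thus replace $Q_{n,l}$ by the law of $Z_n$, at a cost $o(n^{-1/2})$ in $d_{BL}$.

*Test functions.* Define $\kappa_r(x)=(\sqrt n/2)\int_0^1xw_r$. Then $\kappa_r(Z_n)=D_r$, while $\kappa_r(\mathbb G_l)$ is centered normal with variance $n\rho_r$.

Let $m\le n/4$ be a power of two, and put $\mathcal R_m=\{2m,\ldots,4m-1\}$. Let $\phi:\mathbb R\to[0,1]$ be 1-Lipschitz. For any choice of signs, the function
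$$
x\mapsto(mn)^{-1/2}\sum_{r\in\mathcal R_m}\pm\phi\{\kappa_r(x)\}
$$
is bounded by $1$. It is also 1-Lipschitz, by the Cauchy–Schwarz and Bessel inequalities. Therefore any two laws satisfy
$$
d_{BL}(Q',Q'')\ge\frac1{\sqrt{mn}}\sum_{r\in\mathcal R_m}\Big|\int\phi\circ\kappa_r\,dQ'-\int\phi\circ\kappa_r\,dQ''\Big|.\tag{6}
$$

*The laws.* Choose $m$ with $4m\le\nu_n<8m$, and split $\mathcal R_m$ into $m$ pairs. Select one index from each pair and give it probability $\lambda/n$, where $\lambda=1/100$. Give the remaining probability to the index $0$.

Then $N\le\nu_n-1$, and the definition of $\nu_n$ gives
$$
P(N>0)\le m/n\le(\nu_n-1)/n<T(\nu_n-1).\tag{7}
$$
Thus all $2^m$ selections give laws in $\mathcal P(T)$. The next two arguments use only that $\lambda$ is at most $1$ and bounded away from $0$.

*Part (a).* Let $\phi$ be the distance to the nearest integer. Then $\phi(D_r)=0$ for every $r$. For each of the $m$ selected indices, $\kappa_r(\mathbb G_l)$ has variance $\lambda$, so $E\phi\{\kappa_r(\mathbb G_l)\}\ge c$. Now (6) gives the lower bound $c(m/n)^{1/2}$.

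*Part (b).* Let $\phi(x)=\min(|x|,1)$. For an unselected index $E\phi(D_r)=0$. For a selected index it has a common value
$$
a_*\ge\lambda(1-\lambda/n)^{n-1}\ge\lambda/e.
$$
The Gaussian expectations $E\phi\{\kappa_r(\mathbb G_l)\}$ likewise equal $0$ or a common value at least $c$.

Make the selections independent and uniform. With probability $(1-\lambda/n)^n\ge1/4$, no sampled cluster has its index in a given pair. On that event the likelihood does not depend on the selection in the pair, so this selection remains uniform given the data. Each of the two corresponding terms in (6) then has posterior expectation at least $a_*/2$, whatever $\tilde Q_n$ is. The Bayes risk is therefore at least $(a_*/4)(m/n)^{1/2}$. The same argument applies to $Q_l$. ∎

### A.6 Proof of Corollary 2

For (a), take $T(x)=\min(1,Dx^{-q})$, enlarging $K$ if necessary. Then $\nu_n\asymp n^{1/(q+1)}$, and Theorem 1 gives the upper bounds. By (7), the laws used for Theorem 2 satisfy $EN^q\le(\nu_n-1)^qT(\nu_n-1)\le D$. This gives the lower bounds.

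For (b), use all the disjoint sets $\mathcal R_{2^k}$, $k\ge1$, at once. Select one index from each pair in $\mathcal R_{2^k}$ and give it probability
$$
\pi_k=\tfrac12\,4^{-q}\,2^{-k(q+1)}k^{-2}.
$$
Give the remaining probability to the index $0$. Then
$$
EN^q\le\sum_k2^k\pi_k(4\cdot2^k)^q=\tfrac12\sum_kk^{-2}<1.
$$
For each large $n$, some $k$ has $\lambda=n\pi_k\in[2^{-q-3},1]$, and then $m=2^k\asymp(n/L^2)^{1/(q+1)}$. The proof of Theorem 2(a), applied to $\mathcal R_m$, gives the first assertion for every selection.

For the second assertion, make all selections independent and uniform. Let $\ell_n\in[0,2]$ be $1/m$ times the sum in (6), with $\phi(x)=\min(|x|,1)$, comparing $\tilde Q_n$ with the law of $Z_n$. The proof of Theorem 2(b) shows that the prior mean of $E\ell_n$ is at least $c$ for all large $n$. By the reverse Fatou lemma, some fixed selection has $\limsup_nE\ell_n\ge c$. Inequality (6) completes the proof. ∎

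### A.7 Proof of Theorem 3

Use any one of the $2^m$ laws of Section A.5, and define
$$
\mathcal S(x)=\Big|\int_0^1x\Big|+(2m)^{-1/2}\sum_{r\in\mathcal R_m}\Big|\int_0^1xw_r\Big|.
$$
Bessel's inequality gives $\mathcal S\le2\|\cdot\|$. Put $g=\{2/(mn)\}^{1/2}$, and let $R$ be the number of clusters with $I_i\ne0$. Since $m\ge CL^2$, Chernoff's inequality gives $m/200\le R\le m/50$ with high probability.

Given such a value of $R$, reveal the $R$ nonzero indices one at a time. Each repeats an earlier one with conditional probability at most $0.02$. With high probability there are at most $0.04R$ repeats, so at least $0.92R$ indices occur exactly once. By Lemma 2, with high probability,
$$
\mathcal S(\sqrt n\hat\beta_{n,l})\ge\Big|\int_0^1Z_n\Big|+0.92\,gR-CL/\sqrt n.\tag{8}
$$

For the linearized bootstrap process $Z_n^*=2n^{-1/2}\sum_i\xi_i\eta_iw_{I_i}$,
$$
\mathcal S(Z_n^*)\le\Big|\int_0^1Z_n^*\Big|+g\sum_{i:I_i\ne0}|\xi_i|.
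$$
Given the data, the integral is centered normal with variance at most $4$. Since $E|\xi_i|<0.8$, the last sum exceeds $0.85R$ with conditional probability at most $e^{-cR}$.

Let $z$ be the standard normal $1-\alpha/2$ quantile. Apply Lemma 2 and Markov's inequality as in Section A.4. Outside a set of samples of probability $Cn^{-1/2}$, the bootstrap critical value is at most
$$
2z+0.85\,gR+CL/\sqrt n.\tag{9}
$$

Compare (8) and (9), taking the constant in $\nu_n\ge CL^2$ large enough. Outside an event of probability $Cn^{-1/2}$, the test rejects whenever $|\int_0^1Z_n|>2z-c(m/n)^{1/2}$.

The variable $\int_0^1Z_n$ is a normalized sum of bounded, centered, independent and identically distributed variables, with variance $4(1-\lambda m/n)=4+O(n^{-1/2})$. By the Berry–Esseen theorem, the rejection probability is at least $\alpha+c(m/n)^{1/2}-Cn^{-1/2}$. Since $m>\nu_n/8\ge CL^2/8$, this proves the theorem. ∎
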